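# The Quadratic Cost of Mobility in Federated Learning with Memory-Limited Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of federated learning (FL) with mobile users bound the convergence of particular algorithms. We ask what any algorithm can achieve. The network has $M$ nodes and one-way links, is strongly connected in every round, and can flood a message in $D$ rounds. Users have unique identifiers and arbitrary update rules, but keep only $S$ bits between rounds.

We prove that every deterministic algorithm needs $\Omega(DM/S^2)$ rounds to average one bit per user to a fixed constant accuracy. Under strongly adaptive mobility and unknown participation, randomized algorithms need $\Omega(D\min\{M,\varepsilon^{-2}\}/S^2)$ rounds for accuracy $\varepsilon$. For polylogarithmic $S$, both bounds are matched up to polylogarithmic factors by collecting one user's data per flooding time. The worst-case complexity of averaging is therefore $\tilde\Theta(M^2)$. We also give a Markov mobility law, known in advance and independent of the algorithm, under which exact averaging takes $\tilde\Omega(M^{3/2})$ rounds. The bounds apply to noise-free learning tasks with condition number one.

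**Index Terms:** Hierarchical federated learning, user mobility, average consensus, time-varying directed networks, lower bounds.

## I. Introduction

FL trains a shared model by repeatedly averaging updates computed by users [2]. In hierarchical FL (HFL), the updates pass through edge access points (APs) on their way to a cloud server [3]. Feng et al. [1] studied HFL with mobile users. They bounded its convergence in terms of the probability that a user stays in its cell, and proposed an aggregation rule with attention weights. Chen et al. [4] showed that mobility can also help by mixing heterogeneous data. These results concern specific algorithms, so they leave open how much of the cost of mobility a better design could remove.

The same question arises in optimization over time-varying graphs. Optimal methods are known when suitable gossip matrices are available [5], and push-sum handles one-way links when each sender knows its out-degree [6]. A mobile transmitter, however, often does not know who heard it. For such broadcast networks, Liang, Song and Yuan [7] recently obtained exact convergence by storing an extra vector of length $M$ at every node. With small memory, one can flood the inputs one at a time, or use sketches whose cost grows as $\varepsilon^{-2}$ [8]. On a fixed undirected graph, by contrast, a few numbers per node suffice to average in $\tilde O(M)$ rounds [9].

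Known superlinear lower bounds restrict the form of the algorithm. The quadratic bound of Olshevsky and Tsitsiklis [10] concerns smooth, time-invariant updates of a single scalar. The bounds in [11]–[13] concern algorithms that forward tokens without modifying them, and network coding can beat token forwarding [14], [15]. For unrestricted algorithms, Kuhn and Oshman [16] reduced two-party problems to aggregation in directed networks, which gives bounds at most linear in $M$. Abshoff et al. [17] related counting to two-party communication through a dynamic network.

A general quadratic bound faces three obstacles. *First*, a path from every user to the cloud exists in every round, so every cut carries a packet per round. *Second*, nodes may code their packets arbitrarily, so there are no tokens to track. *Third*, the cloud can report what it has received and ask the users for something else.

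We overcome these obstacles with the following contributions.

- We construct an always-connected mobile network that conveys only $O(S^2)$ bits per flooding time, whatever the nodes compute. Two-party communication lower bounds are thereby multiplied by $D/S^2$.
- We determine the round complexity of averaging with polylogarithmic memory, up to polylogarithmic factors. To our knowledge, this is the first superlinear lower bound for averaging in always-connected networks that allows unique identifiers and arbitrary update rules.
- We prove a superlinear bound under a Markov mobility law that does not react to the algorithm.

## II. System Model

### A. Network Setup

Nodes have distinct identifiers in $\{1,\dots,M\}$. One node is the cloud, $N$ nodes are APs with $2\le N\le M/100$, and the others are users. The set $V$ of participating nodes contains all servers and has size at least $M/2$. Under *full participation*, $V=\{1,\dots,M\}$ and the nodes know this. Otherwise $V$ is unknown to them.

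Node $i$ holds a bit $a_i$, which is zero for servers. Its local loss and the global loss are

$$
F_i(\mathbf w)=\tfrac12\|\mathbf w-2\zeta a_i\mathbf e_1\|^2,\qquad f(\mathbf w)=\frac1{|V|}\sum_{i\in V}F_i(\mathbf w),\qquad \mathbf w\in\mathbb R^d. \tag{1}
$$

The losses are 1-smooth and 1-strongly convex, and their gradient divergence $|V|^{-1}\sum_i\|\nabla F_i-\nabla f\|^2$ is at most $\zeta^2$. Minimizing $f$ amounts to computing $\bar a=|V|^{-1}\sum_i a_i$.

Time proceeds in synchronous rounds. Each user has a state of $S$ bits, while server states are unbounded. In round $t$, every node broadcasts its state along the links of a directed graph $G_t$ and then sets

$$
s_i^t=\varphi_{i,t}\Big(a_i,\ s_i^{t-1},\ \{(j,s_j^{t-1}):j\to i\text{ in }G_t\},\ \omega_0,\dots,\omega_t\Big). \tag{2}
$$

Here $\omega_t$ denotes the coins of round $t$. They are visible to all nodes, which includes private coins as a special case. The initial state depends on $i$, $a_i$ and $\omega_0$. The functions $\varphi_{i,t}$ are arbitrary, and computation within a round is free. A node does not observe its outgoing links.

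Broadcasting the whole state loses no generality. Once $a_i$ is stored in the state, a receiver can compute any message that the sender might have sent.

### B. User Mobility Model

A sequence $G_1,G_2,\dots$ is *admissible* if it satisfies two conditions.

1. Every $G_t$ is strongly connected.
2. In any $D$ consecutive rounds, a message flooded from any node reaches every node.

The first condition implies the second when $D=M$.

Under *worst-case mobility*, $G_t$ may depend on the algorithm, the inputs and $\omega_0,\dots,\omega_t$. This is a strongly adaptive adversary, as in [12]. For a deterministic algorithm, it simply means that every admissible sequence is allowed. Under *Markov mobility*, the graphs are generated by a known finite-state Markov chain that is independent of the coins.

An algorithm is *$\varepsilon$-accurate in $T$ rounds* if, for every instance and every allowed mobility, the cloud's output after round $T$ is within $\varepsilon$ of $\bar a$ with probability at least $2/3$.

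Throughout, $M$ exceeds an absolute constant, $300\le D\le M$, and $S\ge\log_2M$. The symbols $c$ and $\varepsilon_0$ denote small positive absolute constants. A tilde hides factors polylogarithmic in $M$.

## III. FL with Worst-Case Mobility

### A. Network Description

Let $m=\lfloor D/300\rfloor$. The *backbone* contains a line $q_1,\dots,q_m$, where $q_m$ is the cloud. For each side $\sigma\in\{A,B\}$, it also contains an AP $c_\sigma$, a *crowd* $U_\sigma$ of $64m$ users, and one further user $g_\sigma$ called the *gate*. These $129m+4<0.45M$ nodes have fixed identifiers and input zero.

All other participating nodes are *sources*. An instance specifies the set $X$ of sources heard by $c_A$, the set $Y$ heard by $c_B$, and the inputs on $X\cup Y$. The two cells may overlap. The remaining $N-2$ APs are placed in $X$.

*1) Fixed links.* The following links are always present:

$$
X\to c_A,\quad Y\to c_B,\quad U_\sigma\to c_\sigma,\quad g_\sigma\to q_1\to\cdots\to q_m,\quad q_m\to X\cup Y\cup U_A\cup U_B.
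$$

*2) Moving links.* In each round, each side has a *carrier* $u\in U_\sigma$ and a set $W\subseteq U_\sigma$. They determine the remaining links:

$$
c_\sigma\to u,\qquad W\cup\{u\}\to g_\sigma .
$$

Every choice of carriers and sets is admissible. The path $c_\sigma\to u\to g_\sigma$ makes both the backbone and the whole graph strongly connected. A flooded message enters the backbone in one round and gains at least one backbone node per round. It then reaches all sources in one more round. The total is at most $129m+5\le D$.

*3) Epochs and idle states.* Divide time into epochs of $m$ rounds. Node $q_i$ hears only $q_{i-1}$ for $i\ge2$. Hence the cloud's $m$ broadcasts in an epoch are determined by the coins and by the states of the line at the start of that epoch.

A crowd member hears only the cloud until it serves as carrier. Its *idle states* in an epoch are the states it would take if it never served during that epoch. They do not depend on any choice of moving links made within the epoch.

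### B. Convergence Analysis

In every round the gate must hear a carrier, whose state may contain new information. We choose the other nodes it hears so that its next state is one it could have reached by hearing only members of a small *pool*. The pool plays a role similar to the blocking tokens of [13], but here it must work for arbitrary update rules.

For a function $\phi:2^U\to\{0,1\}^S$ and a pool $R\subseteq U$, let $z_\phi(R)$ be the most frequent value of $\phi$ on the subsets of $R$, with ties broken lexicographically. Call $u\in U$ *hidden by $R$* if

$$
\phi(W\cup\{u\})=z_\phi(R)\quad\text{for some }W\subseteq R. \tag{3}
$$

**Lemma 1.** *Let $P=16S$ and $|U|\ge64P$, and let $R$ be a uniformly random $P$-subset of $U$. For every fixed $\phi$, with probability at least $1-2^{-5S}$, the pool $R$ hides more than $|U|/32$ elements.*

*Proof:* See Appendix A.

Now give an instance to two parties. Alice receives $X$ and the inputs on $X$. Bob receives $Y$ and the inputs on $Y$.

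**Lemma 2.** *For every algorithm running $T\le M^2$ rounds, there is a two-party protocol that uses at most $64S^2T/m$ bits and has the following property. For every instance there is a worst-case mobility such that, except with probability $0.01$, both parties obtain the cloud's output. If the algorithm is deterministic, then so are the protocol and the mobility, and the parties always obtain the output.*

*Proof:* See Appendix B.

**Lemma 3.** *Suppose a two-party protocol uses at most $C$ bits, and its transcript and public coins determine an estimate within $\varepsilon$ of $\bar a$ with probability at least $0.6$.*

*(a) If it is deterministic and $\varepsilon\le1/240$, then $C\ge cM$.*

*(b) If $\varepsilon<1/(2M)$, then $C\ge cM$.*

*(c) If $\varepsilon\le\varepsilon_0$, then $C\ge c\min\{M,\varepsilon^{-2}\}$.*

*Parts (a) and (b) use only instances with full participation.*

*Proof:* See Appendix C.

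Combining the two lemmas gives the main result.

**Theorem 1.** *Suppose an algorithm is $\varepsilon$-accurate in $T$ rounds under worst-case mobility.*

*(a) If it is deterministic and $\varepsilon\le1/240$, then*

$$
T\ge c\,\frac{DM}{S^2}. \tag{4}
$$

*(b) If it is randomized and $\varepsilon<1/(2M)$, then (4) also holds.*

*(c) If it is randomized and $\varepsilon\le\varepsilon_0$, then*

$$
T\ge c\,\frac{D\min\{M,\varepsilon^{-2}\}}{S^2}. \tag{5}
$$

*Parts (a) and (b) hold even under full participation.*

*Proof:* If $T>M^2$, all the bounds hold. Otherwise Lemma 2 gives a protocol with success probability at least $2/3-0.01>0.6$, which is deterministic in case (a). Apply Lemma 3 with $C=64S^2T/m$, and use $m\ge D/600$. ∎

**Remark 1.** The graphs in the proof change by only $O(S)$ links per round. If they did not change at all, the two APs could stream their inputs to the cloud in $O(D+M)$ rounds. Mobility turns this sum into a product.

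**Remark 2.** Suppose that each AP may also send an $S$-bit packet directly to the cloud every $\kappa_2$ rounds, in analogy with the cloud period of [1]. Take $m=\min\{\lfloor D/300\rfloor,\kappa_2\}$, end the current epoch after each such round, and let the parties exchange the packets of $c_A$ and $c_B$. Both parties can already simulate the other APs. At most $2T/m$ epochs are completed, so Theorem 1 holds with $\min\{D,\kappa_2\}$ in place of $D$.

For the usual kind of learning algorithm, the memory bound does not involve the model dimension. Call an algorithm a *$(K,b)$-method* if:

- each user stores at most $K$ model vectors and $K$ scalars, with $b$ bits per entry; and
- a coordinate stays zero in all stored vectors and gradient queries as long as it has been zero in all computed gradients.

This class allows momentum, gradient tracking and attention weights of the kind used in [1].

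**Corollary 1.** *Let $S=2Kb+\lceil\log_2M\rceil$, and let $d$ be arbitrary. Suppose a $(K,b)$-method finds $\mathbf w$ with $\|\nabla f(\mathbf w)\|^2\le\theta$ on the tasks (1), with probability at least $2/3$, under worst-case mobility. If $\theta\le c\zeta^2$, it needs at least $cD\min\{M,\zeta^2/\theta\}/S^2$ rounds. If it is deterministic, it needs at least $cDM/S^2$ rounds.*

*Proof:* On (1), only the first coordinate becomes nonzero, so a user's state and input fit in $S$ bits. The number $w_1/(2\zeta)$ estimates $\bar a$ within $\sqrt\theta/(2\zeta)$. Apply Theorem 1. ∎

The bound for conventional HFL in [1] contains a term proportional to the gradient divergence that does not decay. In the networks studied here, an error of that order persists for $\Omega(DM/S^2)$ rounds under every deterministic aggregation rule.

## IV. FL with Markov Mobility

### A. Mobility Description

Keep the network of Section III-A, and let $k=\min\{m,\lceil\sqrt{mS}\rceil\}$. The two sides move independently, as follows.

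1. At the start of each epoch, draw a uniformly random pool $R\subseteq U_\sigma$ of size $2k$.
2. In round $t$, draw the carrier $u_t$ uniformly from the members of $U_\sigma\setminus R$ that have not yet served in this epoch.
3. Draw a uniformly random $k$-subset $R_t\subseteq R$, and then a uniformly random subset $W_t\subseteq R_t$.

This is a finite-state Markov chain. It depends on $D$ and $S$, but not on the algorithm or the data.

### B. Convergence Analysis

The mobility can no longer force the gate into a chosen state. The gate still reveals little about its carrier on average.

**Lemma 4.** *Under this mobility, Alice and Bob can sample the cloud's output after $T$ rounds exactly, with expected communication $O(S^{3/2}T/\sqrt m)$.*

*Proof:* See Appendix D.

**Theorem 2.** *If a randomized algorithm is $\varepsilon$-accurate in $T$ rounds under this mobility, where $\varepsilon\le\varepsilon_0$, then*

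$$
T\ge c\,\frac{\sqrt D\,\min\{M,\varepsilon^{-2}\}}{S^{3/2}}. \tag{6}
$$

*For $\varepsilon<1/(2M)$, the bound holds even under full participation.*

*Proof:* Stop the protocol of Lemma 4 once it uses 50 times the bound on its expected communication. By Markov's inequality, it still succeeds with probability at least $2/3-0.02>0.6$. Apply parts (b) and (c) of Lemma 3. ∎

## V. Performance Evaluation

We evaluate the lower bounds analytically, by comparing them with two elementary algorithms. Both are standard, and the second is in the spirit of [8].

**Proposition 1.** *With $S=O(\log M)$ and worst-case mobility, $\bar a$ can be computed exactly and deterministically in $DM$ rounds. A randomized algorithm is $\varepsilon$-accurate in $D\min\{M,\lceil\varepsilon^{-2}\rceil\}$ rounds.*

*Proof:* See Appendix E.

The table summarizes the results when $S$ is polylogarithmic and large enough to run these algorithms.

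| Mobility | Algorithm and accuracy | Lower bound | Upper bound |
|---|---|---|---|
| Worst-case | Deterministic, $\varepsilon\le1/240$ | $\tilde\Omega(DM)$ | $DM$ |
| Worst-case | Randomized, exact | $\tilde\Omega(DM)$ | $DM$ |
| Worst-case, unknown participation | Randomized, $\varepsilon\le\varepsilon_0$ | $\tilde\Omega(D\min\{M,\varepsilon^{-2}\})$ | $O(D\min\{M,\varepsilon^{-2}\})$ |
| Markov | Randomized, exact | $\tilde\Omega(M\sqrt D)$ | $DM$ |

If only strong connectivity is promised, then $D=M$ and the first two rows give $\tilde\Theta(M^2)$.

Theorem 1 also constrains larger memories. Under worst-case mobility, exact averaging in $\tilde O(D)$ rounds requires $S=\tilde\Omega(\sqrt M)$. Per-node storage that grows polynomially with $M$, as it does in [7], is therefore necessary for averaging at the speed of flooding.

## VI. Conclusion

With worst-case mobility, unacknowledged links and polylogarithmic user memory, no algorithm improves by more than polylogarithmic factors on collecting one user's data per flooding time. This holds even though the network is always connected and the servers have unlimited memory.

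Three questions remain open.

- The dependence on $S$ is not tight. Flooding $\Theta(S)$ input bits at a time takes $O(D\lceil M/S\rceil)$ rounds, whereas (4) has $S^2$ in the denominator.
- We have no matching upper bound for Theorem 2. Its mobility law also couples the users, unlike the per-user chain of [1].
- The proofs rely on overlapping cells and on senders not knowing who hears them. They do not cover bidirectional links or known out-degrees.

## Appendix

### A. Proof of Lemma 1

We use the Sauer–Shelah lemma [19]: a family of more than $\sum_{i<r}\binom Pi$ subsets of a $P$-set shatters some $r$-set $J$. That is, every subset of $J$ is the intersection of $J$ with a member of the family. We also use $\sum_{i\le P/4}\binom Pi\le2^{0.82P}$. The union bound below is of the kind used for sample compression [20].

For $R'\subseteq U$ and $z\in\{0,1\}^S$, define

$$
\Gamma(R',z)=\{u\in U:\ \phi(W\cup\{u\})=z\text{ for some }W\subseteq R'\}.
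$$

This set grows with $R'$, and the elements hidden by $R$ form $\Gamma(R,z_\phi(R))$.

Suppose $R$ hides at most $|U|/32$ elements, and put $z=z_\phi(R)$. The family $\{W\subseteq R:\phi(W)=z\}$ has at least $2^{P-S}>2^{0.82P}$ members. It therefore shatters a set $J\subseteq R$ of size $P/4$. For each $u\in J$, some member of the family meets $J$ exactly in $\{u\}$. Hence

$$
J\subseteq\Gamma(R\setminus J,z)\qquad\text{and}\qquad|\Gamma(R\setminus J,z)|\le|U|/32. \tag{7}
$$

Draw $R$ as an ordered sample without replacement. Fix a value $z$ and a set of $P/4$ positions for $J$, and condition on the entries in the other positions. The set $\Gamma(R\setminus J,z)$ is now fixed. Each remaining entry is drawn uniformly from at least $|U|-P\ge63|U|/64$ elements. Thus (7) has probability at most $(2/63)^{P/4}\le2^{-1.24P}$.

A union bound over $z$ and the positions gives failure probability at most $2^{S+0.82P-1.24P}\le2^{-5S}$. ∎

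### B. Proof of Lemma 2

The algorithm's coins serve as public coins. The parties maintain the following invariant.

- Both know the states of the line and of both gates.
- Alice also knows the states of $X$, $c_A$ and $U_A$.
- Bob also knows the states of $Y$, $c_B$ and $U_B$.

The invariant holds initially. Sources hear only the cloud, so the parties simulate those in $X\cap Y$ consistently. Each party chooses the moving links on its own side. By the list of links in Section III-A, the invariant survives a round provided that each party learns the new state of the other's gate. We describe Alice's side, and Bob's is symmetric.

If $m<16S$, Alice uses a fixed carrier and $W=\emptyset$, and sends the gate's state in every round. This costs $mS<16S^2$ bits per epoch. From now on, assume $P=16S\le m$.

*Choosing the pool.* Condition on the history before an epoch and on all the algorithm's coins. The idle states of the crowd are then fixed for the entire epoch. For each round $t$ of the epoch and each $s\in\{0,1\}^S$, define a function $\phi_{t,s}$ on subsets of $U_A$. Its value $\phi_{t,s}(W)$ is the gate's next state if its current state is $s$ and it hears exactly the members of $W$, in their idle states.

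Call a pool of size $P$ *good* if it hides more than $|U_A|/32=2m$ elements for every one of these functions. By Lemma 1, a uniformly random pool fails to be good with probability at most

$$
m\,2^S\,2^{-5S}=m\,2^{-4S}<1.
$$

The union bound covers every gate state, so it does not matter that the actual gate state will depend on the pool.

For a randomized algorithm, Alice draws the pool uniformly, independently of the algorithm's coins. For a deterministic algorithm, she knows all the functions $\phi_{t,s}$ at the start of the epoch and takes the first good pool. In either case, she sends the identifiers and current states of the pool members. This costs at most $P\cdot2S=32S^2$ bits.

*Simulating a round.* Pool members never serve as carriers during the epoch. They stay idle, so Bob can follow their states. If the gate is in state $s$ before round $t$, both parties can therefore evaluate $\phi_{t,s}$ on every subset of the pool $R$. Both compute $z=z_{\phi_{t,s}}(R)$.

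A good pool hides more than $2m$ elements. At most $m$ of them belong to $R$, and fewer than $m$ have already served in this epoch. Alice takes the first remaining hidden element as carrier $u$, together with the first $W\subseteq R$ that satisfies (3).

All nodes in $W\cup\{u\}$ broadcast their idle states in this round. This includes $u$, because what it hears from $c_A$ affects only its next state. The gate therefore moves to $z$, which Bob already knows. No communication is needed within the epoch.

If no suitable carrier exists, the mobility uses arbitrary moving links and the simulation is allowed to fail. For randomized algorithms, the choices in round $t$ use only $\omega_0,\dots,\omega_t$, so the mobility is allowed. The probability that some pool on either side is not good is at most $2T2^{-4S}\le2/M^2<0.01$. For deterministic algorithms no failure occurs, and the construction yields a fixed admissible sequence for each instance.

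*Counting the bits.* The cloud's state at time $T$ is determined by the coins and the states of the line at time $m\lfloor T/m\rfloor$. Only the $\lfloor T/m\rfloor$ complete epochs need to be simulated. The two sides together use at most $64S^2T/m$ bits. ∎

### C. Proof of Lemma 3

Two receivers with overlapping views were used in [16]. Parts (a) and (b) use the cycle promise of [18], with alphabet size three.

Let $n=3\lceil M/6\rceil$. At least $0.54M\ge n$ user identifiers lie outside the backbone, and we select $n$ of them. Every other node outside the backbone belongs to $X$ and has input zero.

Alice receives $x\in\mathbb F_3^n$ and Bob receives $y\in\mathbb F_3^n$, with the promise $y-x\in\{0,1\}^n$. The $j$th selected source is configured as follows.

| $(x_j,y_j)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(2,0)$ |
|---|---|---|---|---|---|---|
| Heard by | both | $c_A$ | $c_A$ | both | $c_B$ | $c_B$ |
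| $a_j$ | 0 | 0 | 1 | 1 | 1 | 0 |

The symbol $x_j$ tells Alice whether she hears source $j$ and, if so, its input. The symbol $y_j$ does the same for Bob. Every source is heard, so participation is full.

*Part (a).* Suppose $C\le n/10$. Call a word *balanced* if each symbol occurs $n/3$ times. There are at least $3^n/(n+1)^2$ balanced words. At least a $2^{-C}$ fraction of them produce the same transcript on the input $(x,x)$.

A Hamming ball of radius $n/20$ in $\mathbb F_3^n$ has at most $2^{0.34n}$ points. Greedy selection among these words gives a set $\mathcal X$ with pairwise distances greater than $n/20$ and

$$
|\mathcal X|\ge\frac{3^n\,2^{-0.44n}}{(n+1)^2}>2^n .
$$

We apply the rank argument for the Sperner capacity of the cyclic triangle [21], [22]. For $x\in\mathcal X$, define the multilinear polynomial

$$
Q_x(y)=\prod_{j=1}^n(y_j-x_j-2)
$$

over $\mathbb F_3$. It is nonzero exactly when $y-x\in\{0,1\}^n$, and in particular $Q_x(x)\ne0$. If $Q_x(y)=0$ for all distinct $x,y\in\mathcal X$, these polynomials would be linearly independent in a space of dimension $2^n$. Hence some distinct $x,y\in\mathcal X$ satisfy the promise.

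The inputs $(x,x)$ and $(y,y)$ share a transcript, so $(x,y)$ has that transcript too. On $(x,x)$, the sum of the input bits is $2n/3$. On $(x,y)$, it is $2n/3$ minus the number of coordinates of type $(2,0)$.

Since both words are balanced, the types $(0,1)$, $(1,2)$ and $(2,0)$ occur equally often. Each therefore occurs more than $n/60$ times. The two averages differ by more than $n/(60M)\ge1/120\ge2\varepsilon$, yet the outputs agree. This contradiction shows that $C>n/10$.

*Part (b).* Rounding the estimate gives the exact sum, and hence its parity. Take the uniform distribution on the $6^n$ promised pairs. Fix the coins so that the parity is correct with probability at least $0.6$ under this distribution.

Let $B$ be the matrix with entry $(-1)^{a_j}$ on each promised pair $(x_j,y_j)$ and zero elsewhere:

$$
B=\begin{pmatrix}1&1&0\\0&-1&-1\\1&0&-1\end{pmatrix},\qquad BB^{\mathsf T}=3I-vv^{\mathsf T},\quad v=(1,1,-1)^{\mathsf T}.
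$$

Thus $\|B\|=\sqrt3$. The sum of the entries of $B^{\otimes n}$ over any rectangle is at most $3^n(\sqrt3)^n$ in absolute value. Each of the at most $2^C$ transcripts defines a rectangle on which the output is constant. Therefore

$$
0.2\le\Pr[\text{correct}]-\Pr[\text{incorrect}]\le2^C(\sqrt3/2)^n,
$$

which gives $C\ge0.2n-3$.

*Part (c).* We use the theorem of Chakrabarti and Regev [23]. If Alice holds $I\subseteq[\ell]$ and Bob holds $J\subseteq[\ell]$, then distinguishing $|I\triangle J|\ge\ell/2+\sqrt\ell$ from $|I\triangle J|\le\ell/2-\sqrt\ell$ with error $1/3$ needs $\Omega(\ell)$ bits. By repetition, the same holds for error $0.4$.

Now set

$$
n=\lfloor M/2\rfloor,\qquad \ell=\min\{n,\lfloor1/(400\varepsilon^2)\rfloor\},\qquad r=\lfloor n/\ell\rfloor .
$$

Reserve $n$ user identifiers outside the backbone, and assign $r$ of them to each element of $[\ell]$. Users assigned to $I$ belong to $X$, and users assigned to $J$ belong to $Y$. All of these have input one. The other reserved users are absent, and the remaining $M-n$ nodes participate with input zero.

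With $p=r|I\cup J|$, the average is $p/(p+M-n)$. Its derivative in $p$ is at least $1/(2M)$ on $[0,n]$. An $\varepsilon$-accurate estimate therefore determines $|I\cup J|$ within $2M\varepsilon/r\le9\varepsilon\ell$.

After exchanging $|I|$ and $|J|$, the parties know $|I\triangle J|=2|I\cup J|-|I|-|J|$ within $18\varepsilon\ell<\sqrt\ell$. Hence $C+O(\log\ell)=\Omega(\ell)$. This proves the claim when $\varepsilon_0$ is small enough and $M$ is large enough. ∎

### D. Proof of Lemma 4

We keep the invariant of Appendix B. It suffices to show that Alice can convey her gate's trajectory over an epoch with $O(S^{3/2}\sqrt m)$ expected bits. If $S>m$, she sends it in full. Assume $S\le m$, so that $k=\lceil\sqrt{mS}\rceil$.

Entropies and divergences are in nats. Write $h^2(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. We use four standard facts.

1. $h^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)$.
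2. If $\mu\le\Lambda\nu$ pointwise, then $\mathrm{KL}(\mu\|\nu)\le(2+\ln\Lambda)\,h^2(\mu,\nu)$ [24].
3. If $0\le\psi\le2$, then $\mathbb E_\nu\psi\le2\mathbb E_\mu\psi+4h^2(\mu,\nu)$. This follows from $\nu\le2\mu+2(\sqrt\mu-\sqrt\nu)^2$.
4. If both parties know $\nu$ and Alice knows $\mu$, they can use public coins to produce a common sample from $\mu$ with $O(\mathrm{KL}(\mu\|\nu)+1)$ expected bits [25].

Condition on the history before the epoch and on the algorithm's coins. Put $U=U_A$, and define $\phi_{t,s}$ as in Appendix B. For $E\subseteq U$ and $u\notin E$, let $W$ be a uniformly random subset of $E$. Denote the laws of $\phi_{t,s}(W)$ and $\phi_{t,s}(W\cup\{u\})$ by $\lambda_{t,s}^{E}$ and $\lambda_{t,s}^{E,u}$, and set

$$
\psi_{t,s}(E,u)=h^2\big(\lambda_{t,s}^{E},\lambda_{t,s}^{E,u}\big).
$$

*Step 1: A typical member of a set has little influence.* Fix $t$, $s$ and a set $E'$ of size $k+1$. Let $W$ be a uniformly random subset of $E'$. For $u\in E'$, the law $\lambda_{t,s}^{E'}$ is the equal mixture of $\lambda_{t,s}^{E'\setminus u}$ and $\lambda_{t,s}^{E'\setminus u,u}$. The triangle inequality for $h$ and Fact 1 give

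$$
\psi_{t,s}(E'\setminus u,u)\le4\,I\big(\phi_{t,s}(W);\mathbf 1\{u\in W\}\big).
$$

The membership indicators are independent, so

$$
\sum_{u\in E'}\psi_{t,s}(E'\setminus u,u)\le4H(\phi_{t,s}(W))\le4S. \tag{8}
$$

*Step 2: The carrier has little influence.* Now let $s$ be the actual, random gate state before round $t$. Generate $R_t$ as the first $k$ entries of a fresh random ordering $r_1,\dots,r_{2k}$ of $R$. Given $s$, these entries are exchangeable. Hence (8) implies

$$
\mathbb E\,\psi_{t,s}(R_t,r_{k+1})\le4S/k. \tag{9}
$$

Exchangeability and $H(s)\le S$ also give

$$
k\,H(r_{k+1}\mid s,r_1,\dots,r_k)\ \ge\ H(r_{k+1},\dots,r_{2k}\mid s,r_1,\dots,r_k)\ \ge\ k\ln(|U|-2k)-S .
$$

Thus the expected divergence of the conditional law of $r_{k+1}$ from the uniform law on $U\setminus R_t$ is at most

$$
\frac Sk+\ln\frac{|U|-k}{|U|-2k}\le\frac Sk+\frac{k}{62m}.
$$

Let $u$ be uniform on $U\setminus R_t$, conditionally on $s,r_1,\dots,r_k$. By (9) and Facts 1 and 3,

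$$
\mathbb E\,\psi_{t,s}(R_t,u)\le12S/k+k/m .
$$

Given $R$, $R_t$ and the past, the actual carrier $u_t$ is uniform on a subset of $U\setminus R_t$ of size at least $61m$. Its law is pointwise at most twice that of $u$. Consequently,

$$
\mathbb E\,\psi_{t,s}(R_t,u_t)\le24S/k+2k/m\le28\sqrt{S/m}. \tag{10}
$$

*Step 3: Compression.* The parties draw $R$ and all the sets $R_t$ of the epoch with public coins. Alice sends the initial states of the pool, using $2kS=O(S^{3/2}\sqrt m)$ bits, and draws the carriers privately.

She now knows the law $\mu$ of the gate's trajectory, whose transition kernels are $\lambda_{t,s}^{R_t,u_t}$. Both parties know the law $\nu$ with transition kernels

$$
\nu_{t,s}=(1-2^{-S})\,\lambda_{t,s}^{R_t}+2^{-S}\,\mathrm{Unif}\{0,1\}^S .
$$

Every state has probability at least $2^{-2S}$ under $\nu_{t,s}$, and $h^2(\lambda_{t,s}^{R_t},\nu_{t,s})\le2\cdot2^{-S}$. The chain rule, Fact 2 and the triangle inequality give

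$$
\mathbb E\,\mathrm{KL}(\mu\|\nu)\le(2+2S)\sum_t\Big(2\,\mathbb E\,\psi_{t,s}(R_t,u_t)+4\cdot2^{-S}\Big)=O(S^{3/2}\sqrt m),
$$

where we used (10) and $2^{-S}\le1/m$. By Fact 4, the parties can sample the trajectory at this expected cost.

The sets $W_t$ affect the execution only through the gate's states, so they need not be sampled. Given the start of the epoch and the algorithm's coins, the two gate trajectories are independent. Once both are known, the parties update all the remaining states. As in Appendix B, only $\lfloor T/m\rfloor$ epochs are needed. ∎

### E. Proof of Proposition 1

Both algorithms use phases of $D$ rounds.

For the deterministic algorithm, node $j$ floods its bit in phase $j$ if it is present. After $M$ phases, the cloud knows all participants and their inputs.

For the randomized algorithm, assume $\ell=\lceil\varepsilon^{-2}\rceil<M$, since otherwise the first algorithm suffices. Before each of $\ell$ phases, every node draws a priority uniformly from $\{1,\dots,M^4\}$. Nodes forward the smallest priority they have seen in the phase, together with its owner's bit. The cloud receives the global minimum under every admissible mobility, and outputs the mean of the $\ell$ bits it collects.

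With ties broken at random, these bits would be independent samples with mean $\bar a$. Chebyshev's inequality bounds the probability of an error above $\varepsilon$ by $1/(4\ell\varepsilon^2)\le1/4$. A tie occurs with probability at most $\ell\binom M2M^{-4}\le1/(2M)$. The total failure probability is below $1/3$. ∎
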